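\documentclass[aps,pra,onecolumn,amssymb,amsmath]{revtex4}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\def\QED{\hspace*{\fill}\mbox{\rule[0pt]{1.5ex}{1.5ex}}\par}
\def\im{\mathop{\rm Im}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\real{\mathbb{R}}
\def\complex{\mathbb{C}}
\def\D{\mathsf{D}}
\def\cc{\mathbf{c}}
\def\E{{\rm E}}
\def\TC{T_{\complex}}
\newcommand{\defeq}{\stackrel{\rm def}{=}}

\begin{document}

\title{Rigidity of state families in which collective measurement gives no advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask in which quantum statistical models single-copy measurements reach the Holevo bound for every weight matrix, so that collective measurements give no asymptotic advantage. We work at a fixed parameter value, and assume that the symmetric logarithmic derivatives have finite variance and that two of them have a nonzero mean commutator. Suppose that the state is faithful, in finite or infinite dimension, and that its commutators with its derivatives span at least three dimensions. We prove that the advantage is absent if and only if the model agrees to first order with a family of displaced thermal states accompanied by classical data. For states of finite rank we obtain a necessary and sufficient condition for any number of parameters, which is a converse to the known result for pure states. The number three cannot be lowered: for the two squeezing parameters of a thermal state, we construct single-copy measurements attaining the Holevo bound for every weight.
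\end{abstract}
\maketitle

\section{Introduction}
When $n$ copies of an unknown state $\rho_\theta$ are given, we can measure them one at a time or jointly. In both cases the smallest mean square error (MSE), weighted by a matrix $G$, decreases as $1/n$. Write $\hat C(G)$ for its coefficient under individual measurements and $C(G)$ for its coefficient under collective measurements. Quantum correlation in the apparatus is useful when $C(G)<\hat C(G)$.

Hayashi \& Matsumoto \cite{HM} compared the two coefficients in two kinds of models. For mixed qubit states, they proved that $C(G)$ equals the Holevo bound $C^H(G)$, and that it is smaller than $\hat C(G)$ when there are several parameters. For the displacement of a Gaussian state, they showed that the coefficients agree for every $G$, because the measurements of Yuen \& Lax \cite{YL} and Holevo \cite{Hol} attain $C^H(G)$ on one copy. The equality $C=C^H$ has since been extended to general models \cite{KG,YFG,YCH}. The other half of their comparison leads to a different question: which models behave like the Gaussian one?

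Three classes with $\hat C=C^H$ for every weight are well known. They are the models whose symmetric logarithmic derivatives (SLDs) commute, the pure-state models \cite{FN,Mat}, and the Gaussian shift models. Recent work has examined how a gap depends on the number of jointly measured copies. For full-rank states in finite dimension, Conlon {\em et al.} \cite{CSLA} and Li \cite{Li} proved that a gap for one copy persists for every finite number of copies, and Li showed that this can fail for singular states. Aziz, Smerzi \& Wang \cite{ASW} determined the decay of the gap for full-rank models whose SLDs commute on average. Attainability on one copy is also the subject of Niu {\em et al.} \cite{Niu}, whose results we have not compared with ours. We know of no earlier converse to the Gaussian or pure-state theorem.

In this paper we prove such converses. We fix $\theta$, assume finite SLD Fisher information, and assume that the model is {\em incompatible}, {\em i.e.}, $\Tr\rho[L_j,L_k]\ne0$ for some pair of SLDs. Otherwise $C^H$ is the SLD bound \cite{RJD}, and the question is the separate one of attaining the SLD information.

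First, let $\rho$ be faithful, and let the operators $[\rho,\partial_j\rho]$ span at least three dimensions. We show that $\hat C=C^H$ for every weight if and only if the model is, to first order, a Gaussian shift family together with classical data (Theorem \ref{main}). No oscillator, symmetry or higher moment is assumed. The canonical commutation relations and the thermal spectrum both follow from the statistical hypothesis. If, in addition, the model is D-invariant and is not of this form, then collective measurement helps for almost every weight (Theorem \ref{generic}).

Next, we settle all incompatible models whose state has finite rank (Theorem \ref{finite}). The advantage is absent for all weights exactly when the model is classical inside the support of $\rho$, and all vectors of the support move out of it according to one pure-state model, up to their speed.

Finally, we show that the number three is necessary. The two squeezing parameters of a thermal state can be estimated at the Holevo bound on one copy for every weight (Theorem \ref{squeeze}). This model belongs to none of the three known classes.

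The converse proofs start from nearly degenerate weights. For these, the optimal observables can commute on average, and then a single copy suffices only if they commute as operators. They are resolvents of Holevo's commutation operator applied to the SLDs. Analytic continuation in the resolvent parameter then determines the commutators of the spectral components of the SLDs.

Section \ref{bounds} fixes the notation and recalls the bounds. Section \ref{comm} derives the relations used in both converses. Faithful states are treated in Section \ref{faithful}, states of finite rank in Section \ref{finrank}, and squeezing in Section \ref{sq}. The longer proofs are in the appendices.

\section{Bounds on the estimation error}\label{bounds}
\subsection{State family and commutation operator}
Let $\{\rho_\theta\}$ be a $d$-parameter family of states on a separable Hilbert space ${\cal H}$, differentiable in trace norm at the point of interest. We write $\rho$ for the state at this point and omit $\theta$. Fix an orthonormal basis with $\rho|a\rangle=\lambda_a|a\rangle$. The state is {\em faithful} if all $\lambda_a>0$.

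We use Holevo's space of square-summable operators \cite{Hol} in matrix form. Let ${\cal L}$ be the Hilbert space of complex matrices $(X_{ab})$, indexed by the pairs with $\lambda_a+\lambda_b>0$, with the inner product
\begin{align*}
\langle X,Y\rangle\defeq\sum_{a,b}\frac{\lambda_a+\lambda_b}{2}\,\overline{X_{ab}}\,Y_{ab}.
\end{align*}
For $X\in{\cal L}$, both $X\rho^{1/2}$ and $X^*\rho^{1/2}$ are Hilbert--Schmidt operators. Their norm is denoted by $\|\cdot\|_2$. Throughout the paper we assume that
\begin{align*}
\partial_j\rho=\tfrac12(\rho L_j+L_j\rho)
\end{align*}
with linearly independent Hermitian $L_j\in{\cal L}$. Let $T$ and $\TC$ be the real and complex spans of the $L_j$.

Up to a constant factor, Holevo's commutation operator is the self-adjoint contraction
\begin{align*}
(\D X)_{ab}\defeq t_{ab}X_{ab},\qquad t_{ab}\defeq\frac{\lambda_b-\lambda_a}{\lambda_a+\lambda_b}.
\end{align*}
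It satisfies $(\D X)^*=-\D X^*$, $\langle X,(1+\D)Y\rangle=\Tr\rho X^*Y$ and $\langle X,(1-\D)Y\rangle=\Tr\rho YX^*$. For any matrix $X$, let $X_t$ be the matrix obtained by keeping the entries with $t_{ab}=t$. If $X=X_t$, we call $X$ {\em homogeneous of degree $t$}.

Let $\overline T$ be the smallest closed $\D$-invariant subspace containing $\TC$. It is the closed span of the parts $z_t$ with $z\in\TC$. Its elements have mean zero, since $\D I=0$. The model is {\em D-invariant} if $\overline T=\TC$.

Commutators in ${\cal L}$ are described by
\begin{align*}
\cc(X,Y)&\defeq\tfrac12\left\{(X^*\rho^{1/2})^*\,Y\rho^{1/2}-(Y^*\rho^{1/2})^*\,X\rho^{1/2}\right\},\\
\omega(X,Y)&\defeq\Tr\cc(X,Y)=\langle X^*,\D Y\rangle .
\end{align*}
Thus $\cc(X,Y)$ is the trace-class operator $\frac12\rho^{1/2}[X,Y]\rho^{1/2}$. Both maps are continuous, complex bilinear and antisymmetric, and $\omega(\D X,Y)=-\omega(X,\D Y)$. The model is incompatible when $\omega$ does not vanish on $T$. We also put
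\begin{align*}
q\defeq\dim\D\TC=\dim{\rm span}\{[\rho,\partial_j\rho]\}_{j=1}^d .
\end{align*}
An incompatible model has $q\ge2$.

\subsection{Individual and collective measurements}
Take a Naimark extension of a POVM, and let $\Pi$ be the projection onto ${\cal H}$. A complex function $y$ of the outcome with $\E|y|^2<\infty$ corresponds to a normal operator $Y$. We define its first moment $X[y]\in{\cal L}$ and its noise $N[y]$ by
\begin{align*}
X[y]\rho^{1/2}=\Pi Y\rho^{1/2},\qquad X[y]^*=X[\bar y],\qquad N[y]=(1-\Pi)Y\rho^{1/2}.
\end{align*}
An estimator with errors $y_j=\hat\theta^j-\theta^j$ is locally unbiased if $\E y_j=0$ and $\langle L_k,X[y_j]\rangle=\delta_{jk}$. A weight is a real positive definite matrix $G$. Let $\hat C(G)$ be the infimum of $\sum G_{jk}\E y_jy_k$ over locally unbiased estimators, and let $\hat C^n(G)$ be the same quantity for $\{\rho_\theta^{\otimes n}\}$. Under the usual regularity conditions, $\hat C(G)$ is the optimal coefficient for adaptive individual measurements \cite{GM,HM}.

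For a tuple $\vec X$ of Hermitian elements of ${\cal L}$, put $Z_{jk}(\vec X)=\langle X_j,(1+\D)X_k\rangle$ and
\begin{align*}
C(G,\vec X)\defeq\tr G\re Z(\vec X)+\tr\left|\sqrt G\,\im Z(\vec X)\sqrt G\right|.
\end{align*}
For $G>0$, this is the minimum of $\tr GV$ over real symmetric $V\ge Z(\vec X)$ \cite{Hol}. We call $\vec X$ {\em admissible} if $\langle L_k,X_j\rangle=\delta_{jk}$. The Holevo bound $C^H(G)$ is the infimum of $C(G,\vec X)$ over admissible tuples.

\begin{lem}\label{known}Holevo \cite{Hol}, Hayashi \& Matsumoto \cite{HM}:
The infimum defining $C^H(G)$ can be restricted to $X_j\in\overline T$. The Holevo bound of $\{\rho_\theta^{\otimes n}\}$ is $C^H(G)/n$, and $n\hat C^n(G)\ge C^H(G)$.
\end{lem}

\begin{lem}\label{limit}
The collective coefficient $C(G)\defeq\lim_n n\hat C^n(G)$ exists and equals $C^H(G)$.
\end{lem}
Lemma \ref{limit} is the familiar attainability theorem \cite{HM,KG,YFG,YCH}. Since we allow infinite dimension, Appendix \ref{app-known} proves both lemmas under the present assumptions.

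We will determine when the following condition holds:
\begin{align*}
({\rm A}_n)\qquad n\hat C^n(G)=C^H(G)\quad\hbox{for every weight }G.
\end{align*}
By Lemma \ref{limit}, $({\rm A}_1)$ says that collective measurement gives no advantage. If it fails, there is an advantage on an open set of weights, because both bounds are finite concave functions of $G$.

\section{Commutation relations forced by individual attainability}\label{comm}
We begin with two identities. For two functions $y,y'$ of the same outcome, the operators $Y,Y'$ commute. Hence
\begin{align}
2\cc(X[y],X[y'])=N[\bar y']^*N[y]-N[\bar y]^*N[y'].\label{noise}
\end{align}
Next, let $|\beta|\le1$. Suppose that $(1+\beta\D)A\in\TC$ and that $X[y]=A+B$ with $B\perp\TC$. Then
\begin{align}
\E|y|^2=\langle A,(1+\beta\D)A\rangle+\langle B,(1+\beta\D)B\rangle
+\frac{1+\beta}2\|N[y]\|_2^2+\frac{1-\beta}2\|N[\bar y]\|_2^2 .\label{defect}
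\end{align}
Indeed, $\E|y|^2$ equals both $\|Y\rho^{1/2}\|_2^2$ and $\|Y^*\rho^{1/2}\|_2^2$. We average these expressions with the weights $(1\pm\beta)/2$, and the cross terms between $A$ and $B$ vanish.

Put $R_\beta\defeq(1+\beta\D)^{-1}$. The operators $R_\beta z$ with $z\in\TC$ are the $\beta$-logarithmic derivatives, which Yamagata \cite{Yam} used in a dual description of the Holevo bound.

\begin{lem}\label{null}
Assume $({\rm A}_n)$ for some $n$. Let $-1<\beta<1$, $z\in\TC$, $w\in T$ and $A=R_\beta z$. If $\omega(A^*,A)=\omega(w,A)=0$, then $\cc(A^*,A)=\cc(w,A)=0$.
\end{lem}
The proof is in Appendix \ref{app-null}. For $\beta=0$, the conclusion is the partial commutativity condition of Yang {\em et al.} \cite{YPZJ}. The freedom to vary $\beta$ is what gives information about the state itself.

Define two bilinear forms on $\TC$ by
\begin{align*}
g_\beta(w,z)\defeq\omega(w,R_\beta z),\qquad
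h_\beta(w,z)\defeq\omega(R_{-\beta}w,R_\beta z)=\omega(w,R_\beta^2z).
\end{align*}

\begin{lem}\label{prop}
Assume that the model is incompatible and satisfies $({\rm A}_n)$ for some $n$. For all sufficiently small real $\beta$, there is a Hermitian operator $\tilde\kappa(\beta)$ of trace one such that
\begin{align}
\cc(R_{-\beta}w,R_\beta z)=h_\beta(w,z)\,\tilde\kappa(\beta)\qquad(w,z\in\TC).\label{two}
\end{align}
If moreover $q\ge3$, then
\begin{align}
g_\beta(w',z')\,\cc(w,R_\beta z)=g_\beta(w,z)\,\cc(w',R_\beta z')\qquad(w,z,w',z'\in\TC)\label{one}
\end{align}
for every $\beta\in(\complex\setminus\real)\cup(-1,1)$.
\end{lem}
The proof is in Appendix \ref{app-prop}.

\section{Faithful states}\label{faithful}
\subsection{Models of Gaussian type}
Let ${\cal F}$ be the Fock space of finitely or countably many modes $\hat a_m$. For $0<r_m<1$ with $\sum r_m<\infty$, and for $\xi\in\ell^2$, put
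\begin{align*}
\gamma=\prod_m(1-r_m)\,r_m^{\hat a_m^*\hat a_m},\qquad
\Phi(\xi)=\sum_m(\xi_m\hat a_m^*+\bar\xi_m\hat a_m).
\end{align*}
We say that the model is of {\em Gaussian type} if, up to a unitary,
\begin{align}
{\cal H}=\bigoplus_x{\cal H}_x,\qquad
\rho=\bigoplus_xp_x\gamma,\qquad
L_j=\bigoplus_x\left(f_j(x)+\sqrt{k_x}\,\Phi(\xi_j)\right).\label{type}
\end{align}
Here $p_x$ is a probability distribution, the $f_j$ are real functions, $k_x\ge0$ and $\sum p_xk_x=1$. We take ${\cal H}_x={\cal F}$ if $k_x>0$. If $k_x=0$, we take ${\cal H}_x=\complex$ and read $\gamma$ as $1$.

Let $W(\zeta)=\exp\sum_m(\zeta_m\hat a_m^*-\bar\zeta_m\hat a_m)$. The state and derivatives in (\ref{type}) are those of
\begin{align*}
\bigoplus_xp_\theta(x)\,W(\sqrt{k_x}\,\zeta_\theta)\,\gamma\,W(\sqrt{k_x}\,\zeta_\theta)^*
\end{align*}
at $\zeta=0$, with $\partial_j\log p_\theta=f_j$ and $\partial_j\zeta_m=\frac{1+r_m}{2(1-r_m)}\xi_{j,m}$. So we receive a classical datum $x$ and a displaced thermal state, and $x$ determines a gain common to all modes.

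\begin{thm}\label{main}
Assume that $\rho$ is faithful, the model is incompatible, and $q\ge3$. Then the following are equivalent.

(a) $\hat C(G)=C^H(G)$ for every weight $G$.

(b) There is an $n$ such that $n\hat C^n(G)=C^H(G)$ for every weight $G$.

(c) The model is of Gaussian type.
\end{thm}

The implication from (b) to (c) consists of two lemmas.

\begin{lem}\label{ccr}
Under the assumptions of Theorem \ref{main}, (b) implies that there is a Hermitian operator $\kappa$ of trace one, commuting with $\rho$, such that
\begin{align}
\cc(X,Y)=\omega(X,Y)\,\kappa\qquad(X,Y\in\overline T).\label{hull}
\end{align}
\end{lem}

\begin{lem}\label{fock}
Assume that $\rho$ is faithful and $q\ge3$. If (\ref{hull}) holds with such a $\kappa$, then the model is of Gaussian type.
\end{lem}
They are proved in Appendices \ref{app-ccr} and \ref{app-fock}.

Clearly (a) implies (b). The implication from (c) to (a) is Holevo's construction, applied in each summand. An admissible tuple in $\overline T$ has the form $X_j=\bigoplus_x(f'_j(x)+\sqrt{k_x}\Phi(\xi'_j))$. Given a real $V\ge Z(\vec X)$, choose vectors $\eta_j\in\complex^d$ with Gram matrix $V-Z(\vec X)$, and add $d$ modes in the vacuum state. The imaginary parts of the Gram matrices of the $\xi'_j$ and the $\eta_j$ cancel. Hence the quadratures $\Phi(\xi'_j\oplus\eta_j)$ commute. We measure $x$ and these quadratures, and report
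\begin{align*}
y_j=f'_j(x)+\sqrt{k_x}\,\Phi(\xi'_j\oplus\eta_j).
\end{align*}
The first moments are $X_j$ and the MSE matrix is $V$. By Lemma \ref{known}, this gives (a) and completes the proof of Theorem \ref{main}.

\begin{rem}\rm
Both bounds depend only on $\rho$ and its first derivatives. Hence a hypothesis at one parameter value can determine the family only to first order.
\end{rem}

\subsection{D-invariant models}
For a D-invariant model, one need not assume equality for all weights.

\begin{thm}\label{generic}
Assume that $\rho$ is faithful, the model is D-invariant, and $q\ge3$. If the model is not of Gaussian type, then for Lebesgue-almost every weight $G$,
\begin{align*}
n\hat C^n(G)>C^H(G)\qquad\hbox{for all }n\ge1 .
\end{align*}
\end{thm}
The proof is in Appendix \ref{app-generic}.

\section{States of finite rank}\label{finrank}
Let $P$ be the projection onto the support of $\rho$, and let $Q=I-P$. We say that the model is of {\em pure type} if it has the following two properties.

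(i) The operators $PL_jP$ commute with each other and with $\rho$.

(ii) There are numbers $s_{jk}$ and one operator $K\ge0$ on $P{\cal H}$, with $\Tr\rho K=1$, such that $PL_jQL_kP=s_{jk}K$.

\noindent Every pure-state model has these properties, with $K=P$.

\begin{thm}\label{finite}
Assume that $\rho$ has finite rank and the model is incompatible. Then the following are equivalent.

(a) $\hat C(G)=C^H(G)$ for every weight $G$.

(b) There is an $n$ such that $n\hat C^n(G)=C^H(G)$ for every weight $G$.

(c) The model is of pure type.
\end{thm}
The proof is in Appendix \ref{app-finite}. For rank one, the implication from (c) to (a) is Matsumoto's theorem \cite{Mat}. If $P=I$, property (i) contradicts incompatibility. So every incompatible full-rank model in finite dimension has a collective advantage for some weights.

\section{Squeezed thermal states}\label{sq}
Let $\gamma$ be the thermal state of one mode with known mean photon number $\overline N>0$. Consider
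\begin{align}
\rho_\theta=S_\theta\gamma S_\theta^*,\qquad
S_\theta=\exp\tfrac12(\theta\hat a^{*2}-\bar\theta\hat a^2),\qquad\theta=\theta^1+i\theta^2 .\label{sqmodel}
\end{align}
This family is an orbit of a unitary group, so it suffices to treat $\theta=0$. There $\TC$ is spanned by the homogeneous operators $\hat a^2$ and $\hat a^{*2}$. The model is faithful, incompatible and D-invariant, with $q=2$. It is not of Gaussian type, because $[L_1,L_2]$ is a multiple of $2\hat a^*\hat a+1$ and does not commute with $L_1$.

\begin{thm}\label{squeeze}
For the family (\ref{sqmodel}) at $\theta=0$, and for every weight $G$,
\begin{align}
\hat C(G)=C^H(G)=\frac{\overline N^2+(\overline N+1)^2}{2(2\overline N+1)^2}\tr G+\frac{\sqrt{\det G}}{2\overline N+1}.\label{value}
\end{align}
In particular, Theorem \ref{main} is false for $q=2$.
\end{thm}

The measurement is provided by the following lemma, which is proved in Appendix \ref{app-sq}.

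\begin{lem}\label{subn}
Let $0\le s<1$ and $A=\frac12(\hat a^{*2}+s\hat a^2)$. There is a POVM with a complex outcome $y$ such that $X[y]=A$ and $N[y]=0$.
\end{lem}

The only admissible tuple in $\TC$ is given by $X_1+iX_2=\hat a^2/(2\overline N+1)$. We have $\Tr\gamma\hat a^{*2}\hat a^2=2\overline N^2$ and $\Tr\gamma\hat a^2\hat a^{*2}=2(\overline N+1)^2$. Hence Lemma \ref{known} gives the second equality in (\ref{value}).

By a phase rotation and a scaling, we can assume $G={\rm diag}((1+s)^2,(1-s)^2)$ with $0\le s<1$. Define real $y_1,y_2$ from the outcome in Lemma \ref{subn} by
\begin{align*}
y=(\overline N+\tfrac12)\left\{(1+s)y_1-i(1-s)y_2\right\}.
\end{align*}
Then $X[y_j]=X_j$, so the estimator is locally unbiased. Its weighted error is
\begin{align*}
\frac{\Tr\gamma A^*A}{(\overline N+\frac12)^2}=\frac{2(\overline N+1)^2+2s^2\overline N^2}{(2\overline N+1)^2},
\end{align*}
which is the right side of (\ref{value}). This proves Theorem \ref{squeeze}.

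\begin{rem}\rm
Suppose that both the displacement and the squeezing are unknown. The model is then D-invariant with $q=4$. It is not of Gaussian type, because $[\hat a,\hat a^*]$ and $[\hat a,\hat a^{*2}]$ are not proportional. By Theorem \ref{generic}, collective measurement helps for almost every weight, although it never helps for either pair of parameters alone.
\end{rem}

\section{Discussion}
Among incompatible faithful models with $q\ge3$, the absence of collective advantage for all weights characterizes the Gaussian shift family, to first order and up to classical data. Among incompatible models of finite rank, it characterizes the pure type. In both classes, a fixed number of jointly measured copies reaches the Holevo bound for all weights only if one copy does.

We have not classified the faithful infinite-dimensional models with $q=2$. There the qubit rotation, displacement and squeezing families correspond to the sphere, the plane and the hyperbolic plane, and only the first has a collective advantage. We have also not treated states of infinite rank with a nontrivial kernel, or compatible models.

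\appendix

\section{Proofs of Lemmas \ref{known} and \ref{limit}}\label{app-known}
The space $\overline T$ contains the $L_j$, is closed under $*$, and reduces $\D$. Therefore, projecting an admissible tuple onto $\overline T$ preserves admissibility and subtracts a positive matrix from $Z$. This proves the first claim of Lemma \ref{known}.

Write $X^{[n]}$ for the sum of $n$ copies of $X$, one on each tensor factor. On elements of mean zero, the map $X\mapsto X^{[n]}$ multiplies inner products by $n$. It preserves degrees and sends the SLDs to those of the $n$-copy family. This gives the second claim. Finally, the MSE matrix of an estimator is the sum of $Z$ of its first moments and the Gram matrix of its noises. This gives the inequality.

For Lemma \ref{limit}, we use a Gaussian pointer coupled to collective observables, an idea found in \cite{AK,Tsang}. A linear change of parameters makes $G=I$. Bounded operators are dense in ${\cal L}$. So there is a bounded admissible tuple of mean zero with $C(I,\vec X)\le C^H(I)+\epsilon$. Put $Z=Z(\vec X)$.

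Prepare a pointer in $L^2(\real^d)$ whose wave function is the positive square root of the normal density with mean zero and covariance $\Sigma$. Let $v$ be its position. Apply $U=\exp(in^{-1/2}\sum_jv_jX_j^{[n]})$ and measure the momenta $-i\partial/\partial v_j$. Conjugation by $U$ adds $n^{-1/2}X_j(v/\sqrt n)^{[n]}$ to the $j$-th momentum, where
\begin{align*}
X_j(v)=\int_0^1e^{-isv\cdot\vec X}X_je^{isv\cdot\vec X}ds=X_j+\frac i2[X_j,v\cdot\vec X]+O(|v|^2).
\end{align*}
Thus $\Tr\rho X_j(v)=-((\im Z)v)_j+O(|v|^2)$. Since the wave function is real, the momenta and the added terms have zero symmetrized correlation. The second moment matrix of the outcome therefore converges to
\begin{align*}
\tfrac14\Sigma^{-1}+\re Z+(\im Z)\Sigma(\im Z)^T .
\end{align*}
The derivative of the mean outcome is $\sqrt n(I+o(1))$. An affine correction thus gives a locally unbiased estimator, and $n$ times its MSE matrix is asymptotically at most the displayed matrix. For $\Sigma=(2|\im Z|+\epsilon I)^{-1}$, the trace of that matrix is at most $C(I,\vec X)+d\epsilon/4$. \QED

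\section{Proofs for Section \ref{comm}}
\subsection{Proof of Lemma \ref{null}}\label{app-null}
Assume first $({\rm A}_1)$. We claim that, for any Hermitian $X_1,\ldots,X_k\in{\cal L}$ and any $\epsilon>0$, some POVM has real outcomes $y_1,\ldots,y_k$ with
\begin{align}
X[y_j]-X_j\perp\TC,\qquad\sum_j\E y_j^2\le C(I,\vec X)+\epsilon.\label{approx}
\end{align}
Let $M_{jl}=\langle L_l,X_j\rangle$, let $M^+$ be the Moore--Penrose inverse of $M$, and let $\vec X^0$ be admissible. Then $\vec X'=M^+\vec X+(I-M^+M)\vec X^0$ is admissible. Since $MM^+$ is an orthogonal projection,
\begin{align*}
C(M^TM,\vec X')=C(I,M\vec X')=C(I,MM^+\vec X)\le C(I,\vec X).
\end{align*}
Take a nearly optimal estimator for the weight $M^TM+\delta I$, and multiply its error vector by $M$. For small $\delta$, this gives (\ref{approx}).

Now write $A=X_1+iX_2$ with $X_1,X_2$ Hermitian, and put $X_3=w$. The hypothesis says that $\im Z(\vec X)=0$. Hence
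\begin{align*}
C(I,\vec X)=\|A\|^2+\|w\|^2=\langle A,(1+\beta\D)A\rangle+\|w\|^2 .
\end{align*}
Apply (\ref{defect}) to $y=y_1+iy_2$, and apply it with $\beta=0$ to $y_3$. As $\epsilon\to0$ in (\ref{approx}), we get $X[y]\to A$ and $X[y_3]\to w$, while $N[y]$, $N[\bar y]$ and $N[y_3]$ tend to zero. The conclusion follows from (\ref{noise}).

Under $({\rm A}_n)$, we apply this argument to the $n$-copy family. Its commutator $\cc(X^{[n]},Y^{[n]})$ has the one-copy partial trace
\begin{align}
\cc(X,Y)+(n-1)\,\omega(X,Y)\rho .\label{descend}
\end{align}
So the conclusion passes to one copy. \QED

\subsection{Proof of Lemma \ref{prop}}\label{app-prop}
We use a standard fact about an indefinite Hermitian form $h$.

(F) The null vectors of $h$ span the space. If a sesquilinear map $f$ satisfies $f(z,z)=0$ for all null vectors $z$, then $f$ is $h$ times a constant.

To see this, take any $z_\pm$ with $h(z_\pm,z_\pm)=\pm1$. After a change of the phase of $z_-$, both $z_++z_-$ and $z_+-z_-$ are null. Hence $z_+$ lies in the span of the null vectors, and $f(z_+,z_+)=-f(z_-,z_-)$. Both claims follow because the positive vectors form an open set.

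For real $\beta$ we have $(R_\beta z)^*=R_{-\beta}z^*$. The Hermitian form $h_\beta(z^*,z)=\langle z,\D R_\beta^2z\rangle$ is indefinite at $\beta=0$, since it is nonzero and changes sign under $z\mapsto z^*$. It remains indefinite for small $\beta$. Thus Lemma \ref{null} with $w=0$, together with (F), gives (\ref{two}).

Now let $q\ge3$. We choose $u\in T$ with $\D u\ne0$ as follows. If the rank of $\omega$ on $T$ is at least four, any such $u$ will do, and $\omega$ is nonzero on every hyperplane of $\TC$. If the rank is two, we choose $u$ in the kernel of $\omega|_T$. This is possible because that kernel has codimension two, while $T\cap\ker\D$ has codimension $q$. In both cases the following holds.

(H) The form $\omega$ is nonzero on every hyperplane of $\TC$ that does not contain $u$.

Let $\beta\to0$ through nonzero real values. If $\omega(u,\cdot)\ne0$ on $T$, the rank is at least four, and $\ker g_\beta(u,\cdot)$ converges to $\ker\omega(u,\cdot)$. Otherwise $g_\beta(u,z)=-\beta\langle u,\D^2R_\beta z\rangle$, and its kernel converges to $\ker\langle u,\D^2\,\cdot\,\rangle$, which does not contain $u$. In either case the limiting hyperplane is closed under $*$, and $\omega$ is nonzero on it. So $h_0(z^*,z)$ is indefinite there.

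Fix a small $\beta\ne0$. By continuity, $h_\beta(z^*,z)$ is indefinite on the hyperplane $\ker g_\beta(w,\cdot)$ for every $w$ in some ball of $T$ around $u$. By Lemma \ref{null} and (F), the map $\cc(w,R_\beta\,\cdot\,)$ vanishes on this hyperplane. Hence
\begin{align*}
\cc(w,R_\beta z)=g_\beta(w,z)\,k(w)
\end{align*}
for some operator $k(w)$. If $g_\beta(w,\cdot)$ and $g_\beta(u,\cdot)$ are independent, comparison with the same equation at $(w+u)/2$ gives $k(w)=k(u)$. Such $w$ are dense in the ball, because $g_\beta$ is close to $\omega$ and so has rank at least two.

By linearity, $\cc(w,R_\beta z)=g_\beta(w,z)k(u)$ for all $w,z\in\TC$. This proves (\ref{one}) for small real $\beta\ne0$. Both sides are analytic on the stated connected domain, so the identity holds there. \QED

\section{Proofs for Section \ref{faithful}}
In this appendix $\rho$ is faithful. Its eigenspaces are finite dimensional. Let $P_\lambda$ be the spectral projection at $\lambda>0$, which is zero unless $\lambda$ is an eigenvalue.

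A homogeneous matrix of degree $t$ maps $P_\lambda{\cal H}$ into $P_{r\lambda}{\cal H}$, where $r=(1-t)/(1+t)$. In particular, each of its rows and columns has finitely many nonzero entries. So it can be multiplied with any matrix, and this multiplication commutes with entrywise limits. A product of matrices of degrees $t$ and $t'$ has the degree $\tau$ determined by
\begin{align}
t+t'=\tau(1+tt').\label{add}
\end{align}
The rows and columns of an element of ${\cal L}$ are square summable. Hence the product of two such elements is defined entrywise, and $[X,Y]_{ab}=2\cc(X,Y)_{ab}/\sqrt{\lambda_a\lambda_b}$.

\subsection{Proof of Lemma \ref{ccr}}\label{app-ccr}
Let $u$ be as in Appendix \ref{app-prop}. For $0<|\beta|<1$ we have
\begin{align}
g_\beta(u,u)=-\beta\langle u,\D^2R_\beta u\rangle\ne0,\label{diag}
\end{align}
whereas $g_0$ is nonzero and antisymmetric. So $g_\beta$ and $g_0$ are linearly independent. By (\ref{one}), there is a real analytic function $\kappa(\beta)$ on $(-1,1)$ such that
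\begin{align}
\cc(w,R_\beta z)=g_\beta(w,z)\kappa(\beta),\qquad
\cc(R_\beta w,z)=g_{-\beta}(w,z)\kappa(\beta).\label{kap}
\end{align}
The second identity follows from the first by antisymmetry. Put $\kappa=\kappa(0)=\tilde\kappa(0)$, and define a Hermitian matrix by $K_{ab}=\kappa_{ab}/\sqrt{\lambda_a\lambda_b}$. Then $[w,z]=2\omega(w,z)K$ for $w,z\in\TC$.

{\em Step 1: $K$ commutes with every $u_t$.}
Suppose that $t\ne0$ and $u_t\ne0$. As $\beta$ tends to $-1/t$ along a vertical line, $(1+\beta t)R_\beta u\to u_t$ by dominated convergence. Use (\ref{one}) with $z=w'=z'=u$. In the limit,
\begin{align*}
t\|u_t\|^2\,\cc(w,u_t)=\omega(w,u_t)\,\cc(u,u_t).
\end{align*}
For $t=0$, let $\beta\to i\infty$. Then $R_\beta u\to u_0$ and $\beta\D R_\beta u\to u-u_0\ne0$. So (\ref{one}) gives
\begin{align*}
\|u-u_0\|^2\,\cc(w,u_0)=\langle w^*,u-u_0\rangle\,\cc(u,u_0).
\end{align*}
In each case, $E=u_t$ commutes with all $w$ in a hyperplane that does not contain $u$. By (H), this hyperplane contains $w,w'$ with $[w,w']=K$. We have
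\begin{align*}
E(ww')=(Ew)w'=(wE)w'=w(Ew')=w(w'E)=(ww')E .
\end{align*}
The first and last equalities involve only finite sums over the indices of $E$. For the middle one, $wE=Ew$ has square-summable rows and $Ew'=w'E$ has square-summable columns. So both series converge absolutely, and grouping by eigenspaces turns each into $\sum_\lambda wP_{r\lambda}EP_\lambda w'$. Exchanging $w$ and $w'$, we obtain $[u_t,K]=0$.

{\em Step 2: $\kappa$ commutes with $\rho$.}
Taking homogeneous parts in Step 1 gives $[u_t,K_\tau]=0$ for all $t$ and $\tau$. Differentiating (\ref{kap}) at $\beta=0$ with $w=z=u$ gives
\begin{align*}
2\|\D u\|^2K=[u,\D u].
\end{align*}
The right side is an entrywise limit of finite sums of the matrices $t'[u_t,u_{t'}]$. Hence $K_\tau$ commutes with $K$, and therefore with $K_{-\tau}=K_\tau^*$.

Let $\tau>0$ and $r=(1-\tau)/(1+\tau)<1$. Taking the trace of $K_\tau^*K_\tau=K_\tau K_\tau^*$ on an eigenspace gives
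\begin{align*}
\|K_\tau P_\lambda\|_2=\|K_\tau P_{\lambda/r}\|_2=\|K_\tau P_{\lambda/r^2}\|_2=\cdots .
\end{align*}
These projections are eventually zero. Thus $K_\tau=0$ for every $\tau\ne0$.

{\em Step 3: $\kappa(\beta)$ is constant.}
Fix $a,b$, and put $\tau=t_{ab}$ and $f(\beta)=\kappa(\beta)_{ab}$. The entry $\cc(w_t,z_{t'})_{ab}$ vanishes unless (\ref{add}) holds.

Suppose that $\tau\ne0$, and put $\beta'=-(\beta+\tau)/(1+\beta\tau)$. Clearing denominators shows that (\ref{add}) implies
\begin{align*}
\frac{\beta+\tau}{1+\beta t}+\frac{\beta'+\tau}{1+\beta't'}=\tau .
\end{align*}
Multiply by $\cc(w_t,z_{t'})_{ab}$ and sum over $t,t'$, using the continuity of $\cc$. Since $f(0)=0$ by Step 2, (\ref{kap}) gives
\begin{align*}
(\beta+\tau)f(\beta)\,g_{-\beta}+(\beta'+\tau)f(\beta')\,g_{\beta'}=0 .
\end{align*}
The two forms are independent at $\beta=0$, by (\ref{diag}). They remain independent for small $\beta$. Hence $f$ vanishes near zero.

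Suppose that $\tau=0$. Then only $t'=-t$ contributes, and $\cc(R_{-\beta}w,R_\beta z)_{ab}=\cc(w,R_\beta^2z)_{ab}$. Since $R_\beta^2=\frac d{d\beta}(\beta R_\beta)$, (\ref{two}) and (\ref{kap}) give
\begin{align*}
\tilde\kappa(\beta)_{ab}\,h_\beta=f(\beta)\,h_\beta+\beta f'(\beta)\,g_\beta .
\end{align*}
As $\beta\to0$, the form $g_\beta$ tends to the antisymmetric form $\omega$. The form $(g_\beta-h_\beta)/\beta$ tends to the nonzero symmetric form $\omega(\cdot,\D\,\cdot\,)$. So $g_\beta$ and $h_\beta$ are independent for small $\beta\ne0$, and $f'=0$ there.

{\em Step 4: extension to $\overline T$.}
We now have $\cc(w,R_\beta z)=\omega(w,R_\beta z)\kappa$ for small $\beta$. Expanding in $\beta$ gives $\cc(w,Y)=\omega(w,Y)\kappa$ for all $w\in\TC$ and $Y\in\overline T$.

Let $Y$ be homogeneous of degree $t'$. The operators $\cc(w_t,Y)$ have different degrees for different $t$, and $\kappa$ has degree zero. Also $\omega(w_t,Y)=0$ unless $t=-t'$. Therefore $\cc(w_t,Y)=\omega(w_t,Y)\kappa$ for every $t$. Linearity and continuity give (\ref{hull}). \QED

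\subsection{Proof of Lemma \ref{fock}}\label{app-fock}
Define $K$ from $\kappa$ as above. Choose an orthogonal basis $E_1,E_2,\ldots$ of the positive-degree part of $\overline T$, consisting of homogeneous elements with $2\omega(E_m^*,E_m)=1$. Let $E_m$ map $P_\lambda{\cal H}$ into $P_{r_m\lambda}{\cal H}$, so that $r_m<1$. The space $\D\TC$ lies in the closed span of the $E_m$ and $E_m^*$. Since $q\ge3$, there are at least two $E_m$.

All homogeneous matrices preserve the algebraic span of the eigenvectors of $\rho$. On this span, (\ref{hull}) reads
\begin{align*}
[E_l^*,E_m]=\delta_{lm}K,\qquad[E_l,E_m]=0 .
\end{align*}
It also says that the degree-zero elements of $\overline T$ commute with each other and with all $E_m$ and $E_m^*$. Given $m$, choose $l\ne m$ and write $K=[E_l^*,E_l]$. This shows that $K$ commutes with $E_m$, with $E_m^*$ and with the degree-zero elements.

In each eigenspace of $\rho$, take the common kernel of the $E_m^*$. Diagonalize $K$ and the degree-zero elements there. This gives orthonormal vectors $e_x$ with $Ke_x=k_xe_x$ and $\|E_me_x\|^2=k_x$ for all $m$. If $k_x=0$, put ${\cal H}_x=\complex e_x$. If $k_x>0$, the commutation relations show that the vectors
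\begin{align*}
\prod_m\frac{(E_m/\sqrt{k_x})^{n_m}}{\sqrt{n_m!}}\,e_x\qquad\Bigl(\sum_mn_m<\infty\Bigr)
\end{align*}
are the number basis of a Fock space ${\cal H}_x$, on which $E_m=\sqrt{k_x}\,\hat a_m^*$. They also show that different ${\cal H}_x$ are orthogonal.

These spaces exhaust ${\cal H}$. Indeed, the orthogonal complement of the common kernel in $P_\lambda{\cal H}$ is spanned by the spaces $E_mP_{\lambda/r_m}{\cal H}$. So we can use induction along the decreasing sequence of eigenvalues.

On a Fock space ${\cal H}_x$, the operator $\rho$ is proportional to $\prod_mr_m^{n_m}$. Some $k_x$ is positive, so finiteness of the trace gives $\sum r_m<\infty$. Thus $\rho=\bigoplus p_x\gamma$ and $\sum p_xk_x=\Tr\kappa=1$. Each degree-zero element of $\overline T$ is scalar on each ${\cal H}_x$. Finally, expand $L_j-(L_j)_0$ in the $E_m$ and $E_m^*$. The coefficients are square summable because $\|E_m\|^2\ge1/2$. This gives (\ref{type}). \QED

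\subsection{Proof of Theorem \ref{generic}}\label{app-generic}
Suppose that $\hat C(G)=C^H(G)$ on a set of weights of positive measure. Let $\vec X$ be the unique admissible tuple in $T$. It is optimal for every weight by Lemma \ref{known}. Each basis $M\vec X$ of $T$ corresponds to the weight $G=M^TM$.

Given $G$, we can multiply $M$ by an orthogonal matrix to put $\omega$ into its normal form. The basis then consists of pairs $e_l,f_l$ and of vectors $w_i$ in the kernel of $\omega|_T$. Different pairs are $\omega$-orthogonal, and $A_l=e_l+if_l$ satisfies $\langle A_l,\D A_l\rangle>0$. In this notation,
\begin{align*}
C^H(G)=\sum_l\langle A_l,(1+\D)A_l\rangle+\sum_i\|w_i\|^2 .
\end{align*}
Let ${\cal R}_G$ be the complex span of the $A_l$ and $w_i$.

Take a weight with equality and a minimizing sequence of estimators. By D-invariance, (\ref{defect}) applies to each $A_l$ with $\beta=1$, and to each $w_i$ with $\beta=0$. For $A\in{\cal R}_G$, let $y$ be the corresponding combination of the errors. Then $X[y]\rho^{1/2}\to A\rho^{1/2}$ and $N[y]\to0$ in Hilbert--Schmidt norm.

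The operators $N[\bar y]$ and $X[y]^*\rho^{1/2}$ remain bounded in this norm. Since $\rho$ is faithful, the latter converge entrywise, and hence weakly, to $A^*\rho^{1/2}$. Passing to the limit in each entry of (\ref{noise}) shows that $\cc$ vanishes on ${\cal R}_G\times{\cal R}_G$.

In the basis $\sqrt G\vec X$, the space ${\cal R}_G$ is the nonnegative spectral subspace of $i\sqrt G\,\im Z(\vec X)\sqrt G$. The signature of this matrix is independent of $G$. So the projection onto that subspace is real analytic in $G$. A real analytic function on a connected open set that vanishes on a set of positive measure is zero. Therefore $\cc$ vanishes on ${\cal R}_G\times{\cal R}_G$ for every weight.

Every maximal $\omega$-isotropic subspace of $T$ is the span of the $e_l$ and $w_i$ for some basis as above. Replace $f_l$ by $\epsilon f_l$ and let $\epsilon\to0$. We conclude that
\begin{align}
\omega(w,w')=0\ \Longrightarrow\ \cc(w,w')=0\qquad(w,w'\in T).\label{iso}
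\end{align}
If instead $n\hat C^n=C^H$ on a set of positive measure, the same argument for $n$ copies and (\ref{descend}) again give (\ref{iso}).

By D-invariance, $\TC$ contains a nonzero homogeneous $E$ of positive degree. So $\omega(z^*,z)$ is indefinite, and (\ref{iso}) and (F) give (\ref{hull}). The operator $\kappa=\cc(E^*,E)/\omega(E^*,E)$ has degree zero. By Lemma \ref{fock}, the model is of Gaussian type. Hence, for a model not of this type, the exceptional weights form a null set for each $n$, and so does their union. \QED

\section{Proof of Theorem \ref{finite}}\label{app-finite}
It is clear that (a) implies (b).

\subsection{Proof that (b) implies (c)}
The spectrum of $\D$ is finite, and $z_1=QzP$ and $z_{-1}=PzQ$. Put $\sigma_t(w,z)=\langle w^*,z_t\rangle$, so that $\sigma_{-t}$ is the transpose of $\sigma_t$. Then
\begin{align}
h_\beta=\sum_t\frac{t\,\sigma_t}{(1+\beta t)^2},\label{poles}
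\end{align}
and (\ref{two}) is an identity between rational functions of $\beta$.

{\em Step 1: $\sigma_1\ne0$.}
Otherwise all $L_j$ are supported on $P{\cal H}$. We can then replace ${\cal H}$ by this finite-dimensional space, so that $\|\D\|<1$. We claim that $h_1(z^*,z)\le0$ on $\TC$. Passing to $n$ copies multiplies this form by $n$, so we may assume $({\rm A}_1)$ in proving the claim.

Suppose that $A=R_1z$ has $\langle A,\D A\rangle>0$. For $A=X_1+iX_2$ we then have $C(I,\vec X)=\langle A,(1+\D)A\rangle$. By (\ref{approx}) and (\ref{defect}) with $\beta=1$, there are measurements with $X[y]\to A$ and $N[y]\to0$. By (\ref{noise}), $[A^*,A]\ge0$. This commutator has trace zero, so it vanishes. That contradicts $\langle A,\D A\rangle>0$ and proves the claim.

The derivative of $\D R_\beta^2$ is $-2\D^2R_\beta^3$. So for $\beta$ slightly larger than one, $h_\beta(z^*,z)<0$ whenever $\D z\ne0$. Since $q\ge2$, there are $z^{(1)},z^{(2)}$ with $h_\beta(z^{(j)*},z^{(k)})=-\delta_{jk}$. By (\ref{two}), the matrices $A_j=R_\beta z^{(j)}$ satisfy $[A_j^*,A_k]=\delta_{jk}B$, where $B$ is Hermitian and $\Tr\rho B=-2$. Cyclicity of the trace gives
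\begin{align*}
\Tr B^2=\Tr[A_1^*,A_1][A_2^*,A_2]=\|[A_1^*,A_2]\|_2^2-\|[A_1,A_2]\|_2^2\le0 .
\end{align*}
Thus $B=0$, a contradiction.

{\em Step 2: only the degrees $0$ and $\pm1$ occur.}
Multiply (\ref{two}) by the inverse of $\rho$ on its support, and take the trace. The commutator of the parts inside the support drops out. With $S(w,z)=\Tr w_{-1}z_1$, which is nonzero by Step 1, we obtain
\begin{align*}
h_\beta=\psi(\beta)\left\{\frac S{(1+\beta)^2}-\frac{S^T}{(1-\beta)^2}\right\}
\end{align*}
for a rational function $\psi$.

The forms $S$ and $S^T$ are independent. Indeed, $S(w,w)>0$ for some $w\in T$, so dependence would imply $S=S^T$. Then $h_0=\omega$ would be symmetric, and hence zero.

It follows from (\ref{poles}) that $\psi(\beta)/(1+\beta)^2$ and $\psi(\beta)/(1-\beta)^2$ have only double poles, all with zero residue. If $\sigma_t\ne0$ for some $0<|t|<1$, both functions have such a pole at $\beta=-1/t$. Their ratio must then have zero derivative there. This is false for $(1-\beta)^2/(1+\beta)^2$. Hence $PzP=z_0$ commutes with $\rho$ for all $z\in\TC$.

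{\em Step 3: the remaining relations.}
Equation (\ref{two}) now reads
\begin{align*}
\cc(w_0,z_0)+\frac{\cc(w_{-1},z_1)}{(1+\beta)^2}+\frac{\cc(w_1,z_{-1})}{(1-\beta)^2}=h_\beta(w,z)\tilde\kappa(\beta).
\end{align*}
Multiply by $(1+\beta)^2$ and let $\beta\to-1$. Since $\sigma_1\ne0$, the function $\tilde\kappa$ has a finite limit $\kappa_1$, and $\cc(w_{-1},z_1)=\sigma_1(w,z)\kappa_1$. This is property (ii), with $K=\rho^{-1/2}\kappa_1\rho^{-1/2}$. Taking $w=z^*$ shows that $K\ge0$.

Substituting back gives $\cc(w_0,z_0)=h_\beta(w,z)(\tilde\kappa(\beta)-\kappa_1)$. Take $w=z\in T$ with $z_1\ne0$. The left side vanishes, while $h_\beta(z,z)\ne0$ for $0<|\beta|<1$. Hence $\tilde\kappa(\beta)=\kappa_1$, and $\cc(w_0,z_0)=0$ for all $w,z$. With Step 2, this is property (i). \QED

\subsection{Proof that (c) implies (a)}
Let $\vec X$ be an admissible tuple in $\overline T$. The operators $F_j=PX_jP$ commute, and $PX_jQX_kP=s'_{jk}K$ for a positive matrix $s'$. Thus $Z(\vec X)=Z(\vec F)+s'$, where $Z(\vec F)$ is real.

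Given a real $V\ge Z(\vec X)$, choose vectors $b_j=\sum_lb_{jl}e_l\in\real^d$ with Gram matrix $V-Z(\vec F)$. This matrix is at least $s'$. So there is a contraction $\Lambda:P{\cal H}\otimes\complex^d\to Q{\cal H}$ with
\begin{align*}
\Lambda(K^{1/2}v\otimes b_j)=QX_jv\qquad(v\in P{\cal H}).
\end{align*}
Let $v_x$ be an orthonormal eigenbasis of $K$, with eigenvalues $k_x$. For small $\epsilon>0$, take the POVM elements $|\phi\rangle\langle\phi|$ and outcomes given by
\begin{align*}
\phi=\frac{\sqrt\epsilon\,v_x\pm\Lambda(v_x\otimes e_l)}{\sqrt2},\qquad
y_j=\pm b_{jl}\sqrt{k_x/\epsilon}.
\end{align*}
These elements sum to $d\epsilon P+\Lambda\Lambda^*$. They contribute $X_j-F_j$ to the first moments and $V-Z(\vec F)$ to the MSE matrix.

Complete the POVM by $Q-\Lambda\Lambda^*$, with outcome zero, and by $1-d\epsilon$ times the joint spectral measure of the $F_j/(1-d\epsilon)$ on $P{\cal H}$. The first moments are now $X_j$. The MSE matrix tends to $V$ as $\epsilon\to0$. By Lemma \ref{known}, (a) holds. \QED

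\section{Proof of Lemma \ref{subn}}\label{app-sq}
For $s=0$, take the heterodyne measurement with outcome $\alpha$, and put $y=\bar\alpha^2/2$. For $0<s<1$, we represent $A$ as multiplication by $y$ on the polynomials in a space $L^2(\complex,\mu)$. Representations of this kind were given by Barut \& Girardello \cite{BG} for $s=0$, and by van Eijndhoven \& Meyers \cite{EM} for the Hermite case, which corresponds to $\hat a^*+s\hat a$.

We treat the two parity sectors separately. Let $e=|0\rangle$ and $\nu=1/2$ in the even sector, and let $e=|1\rangle$ and $\nu=3/2$ in the odd sector. Put $B=\hat a^{*2}/2$, so that $A=B+sB^*$. From $B^*B^ne=n(n-1+\nu)B^{n-1}e$ we obtain, for $|t|<1$,
\begin{align*}
B^*\exp(tB)e=(\nu t+t^2B)\exp(tB)e,\qquad\|\exp(tB)e\|^2=(1-|t|^2)^{-\nu}.
\end{align*}
For small complex $u$, define
\begin{align*}
\phi(u)=(\cos\sqrt s\,u)^{-\nu}\exp\left(\frac{\tan\sqrt s\,u}{\sqrt s}B\right)e .
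\end{align*}
The first identity gives $\phi'=A\phi$ in each number component. Hence $\phi^{(n)}(0)=A^ne$. Write $2\sqrt s\,u=\alpha+i\alpha'$ with $\alpha,\alpha'$ real, and put $r=(1-s)/(1+s)$. The second identity gives
\begin{align}
\|\phi(u)\|^2=\left(\frac{1-r}{\cos\alpha-r\cosh\alpha'}\right)^\nu
=\sum_{m=0}^\infty\pi_m\frac{(\cosh\alpha')^m}{(\cos\alpha)^{\nu+m}},\qquad
\pi_m\defeq\frac{\Gamma(\nu+m)}{\Gamma(\nu)\,m!}(1-r)^\nu r^m.\label{mgf}
\end{align}

The right side is a moment generating function. To see this, draw $m$ from the negative binomial distribution $\pi_m$. Given $m$, let $\eta$ be the sum of $m$ independent uniform signs. Independently, let $\xi$ have density proportional to $|\Gamma((\nu+m+i\xi)/2)|^2$. This is the generalized hyperbolic secant distribution, whose moment generating function is $(\cos\alpha)^{-\nu-m}$ for $|\alpha|<\pi/2$ \cite{HH}.

Let $\mu$ be the distribution of $y=\sqrt s(\xi+i\eta)$. Since $2\re(uy)=\alpha\xi-\alpha'\eta$, equation (\ref{mgf}) says that $\|\phi(u)\|^2=\int|\exp(uy)|^2d\mu$ for small $u$. Comparing Taylor coefficients in $u$ and $\bar u$ gives
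\begin{align*}
\langle A^je|A^ke\rangle=\int\bar y^jy^k\,d\mu\qquad(j,k\ge0).
\end{align*}
The vectors $A^ke$ span the finite combinations of number vectors in the sector. Hence $A^ke\mapsto y^k$ extends to an isometry $U$ from the sector into $L^2(\mu)$, and $yUv=UAv$ for every number vector $v$.

Take the direct sum over the two sectors of the POVMs $\Omega\mapsto U^*1_\Omega U$. It has $X[y]=A$ and $N[y]=0$. \QED

\end{document}
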